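# WHEN IS LINEAR FEEDBACK OPTIMAL FOR MULTI-DISK $\mathcal H_\infty$ CONTROL?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multi-disk $\mathcal H_\infty$ problem asks one controller to keep several closed-loop gains small, and it is customarily posed over linear controllers. This paper determines when that restriction is harmless and how much it can cost. The plant is known, rational and in discrete time, with one control, one measurement and no zeros on the unit circle. Each gain is measured with only its own input active. First, linear controllers are optimal among all causal controllers if and only if the linear optimum equals that of a single objective or of a single frequency. Second, the ratio of the linear to the nonlinear optimum is unbounded already for two objectives, and its worst case is exponential in the plant order. For $m$ objectives, the supremum of the ratio is exactly $\sqrt m$ if they comprise all channels from one or two inputs to a set of outputs. It is infinite for every other choice of channels.

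**Key words:** $\mathcal H_\infty$ Control, Multiobjective Optimization, Nonlinear Control, Performance Limitations.

## 1. INTRODUCTION

For a linear plant with one $\mathcal H_\infty$ objective, time-varying and nonlinear controllers do no better than linear time-invariant ones (Feintuch and Francis, 1985; Khargonekar and Poolla, 1986). Problems with several objectives have also been studied over linear controllers, both numerically (Norman and Boyd, 1989; Dym et al., 2002; Apkarian and Noll, 2006) and qualitatively (Holohan and Safonov, 1992; Hu et al., 1996).

Two findings of Hu et al. (1996) give reason to question this. In their minimax linear-quadratic problem, the optimal gain depends on the initial state. In their SISO multi-disk problem, a continuous linear optimum is either all-pass or has its value fixed at one frequency, and the all-pass optimum has infinite order when an objective is active on only part of the spectrum. A linear controller must serve all frequency bands at once. A nonlinear one might detect which objective is at risk, although an induced norm charges it for every detection transient. This paper settles whether it gains, for the same multi-disk problem read in discrete time and without zeros on the unit circle.

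First, the problems for which linear control is optimal are characterized. There are two elementary lower bounds, obtained by keeping only one objective or only one frequency. Theorem 1 shows that whenever the linear optimum exceeds both, a nonlinear controller is strictly better. Advantages of nonlinear control are known for peak gains (Stoorvogel, 1995), for an asymptotic measure of robust performance (Poolla and Shamma, 1995), and for unknown plants (Rantzer, 2021). Here the plant is known, and the criterion is the induced $\ell^2$ gain with no allowance for transients.

Second, the size of the advantage is determined. An explicit switching controller beats all linear controllers on a two-disk sensitivity problem by a factor exponential in the plant order. No faster growth is possible. The worst ratio is then found exactly for every arrangement of input-output channels. For a common output, the nonlinear optimum is also bounded on both sides by pairwise linear designs. The closest earlier result of that kind is due to Kjellqvist (2024), who bounds a finite-horizon terminal estimation error through pairs of models. To our knowledge, the characterization, the unbounded two-objective gap and the classification are new.

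Section 2 collects classical facts. Section 3 formulates the problem and proves the characterization, Section 4 treats the size of the gap, and Section 5 records the limitations.

## 2. SOME PRELIMINARIES

Signals belong to the real space $\ell^2=\ell^2(\mathbb Z)$, and $P_t$ sets all samples after time $t$ to zero. The unit delay is $\zeta$, so stable transfer functions are analytic in the unit disk. A function $f\in L_\infty$ on the unit circle, with $f(\bar\zeta)=\overline{f(\zeta)}$, acts on $\ell^2$ by convolution. It is causal when $f\in\mathcal H_\infty$. This symmetry is assumed unless stated otherwise. A *unit* is a stable rational function with a stable inverse. With $\theta=\arg\zeta$, put

$$M(f)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\,d\theta\Big).$$

**Lemma 1** (Garnett, 1981, Chapter II):

1. Let $f>0$ be bounded and bounded away from zero. The minimum of $\|fS\|_\infty$ over $S\in\mathcal H_\infty$ with $S(0)=1$ is $M(f)$. It is attained with $|S|=M(f)/f$.
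2. If a signal vanishes on a half-line and its Fourier transform vanishes on a set of positive measure, then it is zero.

**Lemma 2** (Young, 1986; Francis, 1987, Section 8.1): Let $B$ be a stable rational matrix. Let $R$ be a stable rational column and $C$ a stable rational row, neither vanishing on the circle. Then

$$\inf_{q\in\mathcal H_\infty}\|RqC-B\|_\infty=\sup\,\langle Bw,\xi\rangle .$$

The supremum is over vector signals with $\|w\|=\|\xi\|=1$, $(Cw)_t=0$ for $t<0$, and $(R^*\xi)_t=0$ for $t\ge0$.

## 3. NONLINEAR MULTI-DISK CONTROL PROBLEMS

The plant is taken in Q-parametrized form. Thus $y$ is the output residual of a nominal observer-based controller, $u$ is added to the nominal control, and $u$ does not affect $y$. All signals are scalar. When only the input $w_j$ is active,

$$y=c_jw_j,\qquad z_k=r_ku-b_{kj}w_j. \tag{1}$$

*Throughout, $c_j,r_k,b_{kj}$ are stable and real-rational, and $c_j,r_k$ have no zeros on the unit circle.*

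A *pattern* $\Omega$ is a set of $m$ pairs $(j,k)$, one for each objective. The data of objective $i=(j,k)$ are also written $c_i,r_i,b_i$, and $a_i=r_ic_i$.

A *controller* is any map $Q:\ell^2\to\ell^2$ that is causal, meaning $P_tQ=P_tQP_t$ for all $t$. Its performance $\gamma(Q)$ is the largest of the $m$ induced gains under $u=Q(y)$. Equivalently, it is the least $\gamma$ such that

$$\|r_iQ(y)-b_ic_i^{-1}y\|\le\gamma\,\|c_i^{-1}y\|\qquad\text{for all } y\in\ell^2,\ i\in\Omega. \tag{2}$$

If $\gamma(Q)<\infty$, then $Q$ itself has finite gain. The nonlinear and linear optimal values are

$$\gamma_N=\inf_Q\gamma(Q),\qquad \gamma_L=\min_{q\in\mathcal H_\infty}\max_i\|a_iq-b_i\|_\infty .$$

The second is the problem of Hu et al. (1996), without the squares. Its minimum exists by weak-star compactness. The single-objective and single-frequency values, and their maximum, are

$$\gamma_i=\min_{q\in\mathcal H_\infty}\|a_iq-b_i\|_\infty,\qquad \gamma_{pt}=\max_{|\zeta|=1}\min_{x\in\mathbb C}\max_i|a_i(\zeta)x-b_i(\zeta)|,$$

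$$\gamma_0=\max\{\gamma_{pt},\ \max_i\gamma_i\}.$$

Each $\gamma_i$ is a Hankel norm. For $m=2$, $\gamma_{pt}=\|(a_1b_2-a_2b_1)/(|a_1|+|a_2|)\|_\infty$, whose square appears in Corollary 1 of Hu et al. (1996).

**Lemma 3:** One has $\gamma_0\le\gamma_N\le\gamma_L$. If $\Omega\supseteq\mathcal J\times\mathcal K$ with $|\mathcal J|\le2$, then the linear optimal value for the objectives in $\mathcal J\times\mathcal K$ is at most $\sqrt{|\mathcal J||\mathcal K|}\,\gamma_N$.

*Proof:* Let $Q$ satisfy (2). Take $R=(r_k)_{k\in\mathcal K}$, $C=(c_j)_{j\in\mathcal J}$ and $B=(b_{kj})$. Let $w=(w_1,w_2)$ and $\xi$ be as in Lemma 2, with $w_2=0$ if $|\mathcal J|=1$.

Run one experiment with $w_1$ alone and another with $-w_2$ alone. The two measurements agree for $t<0$, and hence so do the controls $u^1,u^2$. The output vectors satisfy $z^2-z^1=Bw+R(u^2-u^1)$, and the last term is orthogonal to $\xi$. Therefore

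$$\langle Bw,\xi\rangle\le\|z^1\|+\|z^2\|\le\gamma\sqrt{|\mathcal K|}\,(\|w_1\|+\|w_2\|)\le\gamma\sqrt{|\mathcal J||\mathcal K|}.$$

Lemma 2 gives the second assertion, and in particular $\gamma_i\le\gamma_N$.

Let $\zeta_0$ attain $\gamma_{pt}$. By the minimax theorem there are convex weights $\alpha_i$ with $\min_x\sum_i\alpha_i|a_ix-b_i|^2=\gamma_{pt}^2$ at $\zeta_0$. Put $\beta_i=\alpha_i|c_i(\zeta_0)/c_i|^2$. Summing the squares of (2) with the constant weights $\alpha_i|c_i(\zeta_0)|^2$ gives

$$\int\Big(\min_x\sum_i\beta_i|a_ix-b_i|^2\Big)|\hat y|^2d\theta\le\gamma^2\int\sum_i\beta_i\,|\hat y|^2d\theta .$$

Concentrating $\hat y$ near $\zeta_0$ and $\bar\zeta_0$ yields $\gamma_{pt}\le\gamma$. Finally, $\gamma_N\le\gamma_L$ holds by definition. ■

**Lemma 4:** Suppose that a causal $Q$ is defined, and satisfies (2), for finitely supported $y$. For every $\varepsilon>0$ there is a controller of the form $u_t=F(y_t,\dots,y_{t-N+1})$ with performance at most $\gamma+\varepsilon$.

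*Proof:* Define an isometry $W:\ell^2\to\bigoplus_{s\in\mathbb Z}\ell^2$ by $(Wy)^s=N^{-1/2}1_{[s,s+N)}\,y$. Let filters act componentwise on the direct sum. Then $\|W\zeta-\zeta W\|^2=2/N$. By trigonometric approximation, $Wf-fW$ and $W^*f-fW^*$ tend to zero in norm as $N\to\infty$, for every continuous $f$.

Put $x^s=\zeta^sQ(\zeta^{-s}(Wy)^s)$ and $u=W^*x$. This rule has the stated form, and $\|x\|\le C\|y\|$ with $C$ independent of $N$. Hence

$$\begin{aligned}\|r_iu-b_ic_i^{-1}y\|&\le\|r_ix-b_ic_i^{-1}Wy\|+o(1)\|y\|\\&\le\gamma\|c_i^{-1}Wy\|+o(1)\|y\|\le(\gamma+o(1))\|c_i^{-1}y\|.\qquad\blacksquare\end{aligned}$$

**Theorem 1:** For the plant (1), $\gamma_N=\gamma_L$ if and only if $\gamma_L=\gamma_0$. If $\gamma_L>\gamma_0$, some time-invariant controller $u_t=F(y_t,\dots,y_{t-N+1})$ has performance strictly below $\gamma_L$.

*Proof:* By Lemmas 3 and 4, it suffices to show that $\gamma_L>\gamma_0$ implies $\gamma_N<\gamma_L$. Scale the $b_i$ so that $\gamma_L=1$.

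The pointwise minimizer in the definition of $\gamma_{pt}$ is unique by strict convexity, and hence continuous. Approximating it gives a trigonometric polynomial $d$ with

$$\max_i\|a_id-b_i\|_\infty<1,\qquad \zeta^Kd\in\mathcal H_\infty\ \text{ for some }K\ge1.$$

So $K$ samples of preview would improve on the linear optimum. We show that the nearly worst-case signals are predictable enough to do without the preview. They are split into spread-out and concentrated signals, in the manner of Lions (1984).

*Step 1: There is an optimal $q$ for which every $T_i=a_iq-b_i$ satisfies $|T_i|<1$ on a set of positive measure.*

It is enough to find such a $q$ for each $i$ separately, allowing complex coefficients. One then averages these solutions and their reflections $\overline{q(\bar\zeta)}$.

Suppose that $q$ is optimal and $|T_i|=1$ almost everywhere. Let $q_i$ attain $\gamma_i<1$, and put $\phi=\bar T_ia_i$, $f=q_i-q$ and $D=d-q$. Then

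$$\|1+\phi f\|_\infty<1,\qquad\|1+\phi D\|_\infty<1.$$

Thus the Toeplitz operators $\mathsf T_{\phi f}$ and $\mathsf T_{\phi D}$ on $\mathcal H_2$ are invertible, and $|D|$ is bounded away from zero. Since $\mathsf T_{\phi f}=\mathsf T_\phi\mathsf T_f$, the operator $\mathsf T_\phi$ is onto.

Factor $\zeta^KD=IO$, with $I$ inner and $O$ invertible in $\mathcal H_\infty$. Then

$$\mathsf T_{\phi D}=\mathsf T_{\zeta^{-K}}\mathsf T_\phi\mathsf T_I\mathsf T_O .$$

If $I$ were a Blaschke product of degree $\nu<K$, then $\mathsf T_\phi$ would be Fredholm of index $\nu-K<0$, and so not onto. Hence $\mathcal H_2\ominus\zeta I\mathcal H_2$ has dimension at least $K+1$.

The reproducing kernels of this space are bounded and span a dense subspace. It therefore contains $g\ne0$ with $\|g\|_\infty\le1$ and $\zeta^{-K}g\in\mathcal H_\infty$. Membership in the space gives $I\bar g\in\mathcal H_\infty$, so

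$$|g|^2D=O\,(I\bar g)(\zeta^{-K}g)\in\mathcal H_\infty .$$

Consequently $q+|g|^2D=(1-|g|^2)q+|g|^2d$ is optimal. It satisfies constraint $i$ strictly wherever $g\ne0$, that is, almost everywhere.

*Step 2: The first variation.*

Fix $q$ as in Step 1, and define

$$D=d-q,\quad G_i=\frac{\bar r_iT_i}{c_i},\quad s_i=\frac{1-|T_i|^2}{|c_i|^2},\quad\sigma_i(y)=\|\sqrt{s_i}\,y\|,\quad\Gamma=\max_i\|G_i\|_\infty .$$

For all $y,v\in\ell^2$,

$$\|r_i(qy+v)-b_ic_i^{-1}y\|^2-\|c_i^{-1}y\|^2=-\sigma_i(y)^2+2\langle G_iy,v\rangle+\|r_iv\|^2. \tag{3}$$

Taking $v=Dy$ and using the choice of $d$, we find $\kappa>0$ such that

$$\langle G_iy,Dy\rangle\le\tfrac12\sigma_i(y)^2-2\kappa\|y\|^2\qquad\text{for all } i,y. \tag{4}$$

*Step 3: There are $\mu>0$ and a causal map $V_1$ of finite gain such that, for every $i$,*

$$\sigma_i(y)\le\mu\|y\|\ \text{ and }\ \sup_t|y_t|\le\mu\|y\|\quad\Longrightarrow\quad\langle G_iy,V_1y\rangle\le-\kappa\|y\|^2. \tag{5}$$

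Choose $\beta>0$ so that each set $\{s_l>\beta\}$, $l\in\Omega$, has positive measure. Let $\delta>0$. By Lemma 1 there is $S_l\in\mathcal H_\infty$ with $S_l(0)=1$ and with $|S_l|$ as small as desired on $\{s_l\le\beta\}$. Thus $E_l=1-(1-S_l)^K$ can be made to satisfy

$$|E_l|\le\delta+C_\delta\sqrt{s_l}.$$

The filter $D(1-E_l)$ is causal. Its output differs from $Dy$ by $f^l=DE_ly$, and $P_{t-K}f^l$ is known at time $t$. Let $l(t)$ minimize $\|P_{t-K}f^l\|$, and set

$$(V_1y)_t=\big(D(1-E_{l(t)})y\big)_t .$$

This is the follow-the-leader rule (Cesa-Bianchi and Lugosi, 2006). It has finite gain because it selects among finitely many stable filters.

If $l(t)=l$, then $\|P_tf^l\|^2\le\|f^i\|^2+K\sup_s|f^l_s|^2$. Therefore

$$\|V_1y-Dy\|^2\le m\|f^i\|^2+K\sum_l\sup_s|f_s^l|^2 .$$

Assume the hypotheses of (5). Then $\|f^i\|\le\|D\|_\infty(\delta+C_\delta\mu)\|y\|$. Splitting the impulse response of $DE_l$ into a finite part and a tail of small $\ell^2$ norm shows that $\sup_s|f^l_s|\le o(1)\|y\|$ as $\mu\to0$. Choose first $\delta$ and then $\mu$ so that $\Gamma\|V_1y-Dy\|\le\kappa\|y\|/2$ and $\mu^2\le\kappa$. Now (4) gives (5).

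*Step 4: For any $A,\delta>0$ there are $\varepsilon>0$ and a causal map $V_2$ of finite gain such that $\sigma_i(y)\le\varepsilon\|y\|$ implies*

$$\langle G_iy,V_2y\rangle\le\begin{cases}4\delta\|y\|^2&\text{always},\\(4\delta-A\mu^2/4)\|y\|^2&\text{if }\sup_t|y_t|\ge\mu\|y\|.\end{cases} \tag{6}$$

Fix an integer $n$ and put $\varepsilon=1/n$. Call $v\in\ell^2$ a *safe move* at time $t$ and scale $\rho$ if $v$ vanishes before $t$, $\|v\|\le n\rho$, and

$$\langle G_lx,v\rangle\le-A\rho^2+\delta\rho^{1/2}\|x\|^{3/2} \tag{7}$$

for all $l\in\Omega$ and $x\in\ell^2$ with $P_tx=P_ty$ and $\sigma_l(x)\le\|x\|/n$. The safe moves form a closed convex set determined by $P_ty$.

For each $\rho\in2^{\mathbb Z}$, wait for the first time at which $\|P_ty\|\ge\rho$ and a safe move exists. Let $v_\rho$ be the safe move of least norm at that time, or zero if that time never comes. Put $V_2y=\sum_\rho v_\rho$. This map is causal. Only scales $\rho\le\|y\|$ contribute, so $\|V_2y\|\le2n\|y\|$.

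If $\sigma_i(y)\le\|y\|/n$, then (7) applies with $l=i$ and $x=y$. Summing over the scales at which a move is made gives

$$\langle G_iy,V_2y\rangle\le4\delta\|y\|^2-A\sum\rho^2 .$$

So (6) follows from this claim: for large $n$, if $y\ne0$, $\sigma_i(y)\le\|y\|/n$ and $\sup_t|y_t|\ge\mu\|y\|$, then a move is made at the scale with $\rho\le\sup_t|y_t|<2\rho$.

Suppose that the claim fails for infinitely many $n$, with signals $y^n$ and a fixed $i$. After scaling and shifting, $\rho=1$, $|y^n_0|\ge1$ and $\|y^n\|\le2/\mu$. A subsequence converges weakly to some $y\ne0$ with $\sigma_i(y)=0$.

Let $X_l=\{x:\sigma_l(x)=0\}$ and $\mathcal I=\{l:y\in X_l\}$, so that $i\in\mathcal I$. By Step 1 and Lemma 1, no nonzero element of $X_l$ vanishes on a half-line. In particular, at most one $x\in X_l$ has $P_0x=P_0y$. Hence there is $t\ge0$ such that

$$x\in X_l,\ P_tx=P_ty\quad\Longrightarrow\quad l\in\mathcal I,\ x=y. \tag{8}$$

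Every convex combination of the signals $G_ly$, $l\in\mathcal I$, belongs to $X_i$. By (4), its inner product with $Dy$ is negative. It is therefore nonzero, and so is its restriction to $[t,\infty)$. These restrictions form a compact convex set. Separating it from zero gives a signal $v$, supported in $[t,\infty)$, with

$$\langle G_ly,v\rangle<-A\qquad(l\in\mathcal I). \tag{9}$$

For large $n$ we have $\|v\|\le n$ and $\|P_ty^n\|\ge1$, yet no move is made at scale one. So $v$ violates (7). That is, there are an index $l$, fixed along a subsequence, and signals $x^n$ with

$$P_tx^n=P_ty^n,\qquad\sigma_l(x^n)\le\|x^n\|/n,\qquad\langle G_lx^n,v\rangle>-A+\delta\|x^n\|^{3/2}.$$

The last inequality bounds $\|x^n\|$. A weak limit point $x$ satisfies $x\in X_l$, $P_tx=P_ty$ and $\langle G_lx,v\rangle\ge-A$. This contradicts (8) and (9), and proves the claim.

*Step 5: Conclusion.*

Let $C_1$ be the gain of $V_1$. Apply Step 4 with $\delta=\kappa/8$ and $A\mu^2/4=\Gamma C_1+\kappa$, and decrease $\varepsilon$ so that $\varepsilon\le\mu$. By (5) and (6), $V=V_1+V_2$ satisfies

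$$\langle G_iy,Vy\rangle\le-\tfrac12\kappa\|y\|^2\qquad\text{whenever }\sigma_i(y)\le\varepsilon\|y\|.$$

Take $Q(y)=qy+\eta Vy$. The right side of (3) is at most $(-\eta\kappa+O(\eta^2))\|y\|^2$ if $\sigma_i(y)\le\varepsilon\|y\|$, and at most $(-\varepsilon^2+O(\eta))\|y\|^2$ otherwise. The constants do not depend on $y$ or $i$. Hence $\gamma(Q)<1$ for small $\eta>0$. ■

**Corollary 1:** If $\gamma_L>\gamma_{pt}$ and some optimal linear $q$ has infinite order, then $\gamma_N<\gamma_L$.

*Proof:* Otherwise $\gamma_L=\gamma_i$ for some $i$. Then $q$ solves a scalar Nehari problem with rational data, whose solution is unique and rational. ■

An improving controller is necessarily nonsmooth. If $Q$ has a linear Gâteaux derivative at zero, that derivative is causal and satisfies (2). A weak operator limit point of the averages of its time shifts is then time-invariant and satisfies (2), so $\gamma(Q)\ge\gamma_L$. This argument is standard (compare Shamma and Dahleh, 1991).

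## 4. PERFORMANCE GAPS

The examples in this section are weighted sensitivity problems for a unit delay:

$$y=c_jw_j,\qquad e=y+\zeta u,\qquad z_k=h_ke, \tag{10}$$

where $c_j$ and $h_k$ are units. A controller is a rule that makes $e_t-y_t$ a function of $P_{t-1}y$. For linear controllers, Lemma 1 gives the Bode-type formula

$$\gamma_L=M\Big(\max_{(j,k)\in\Omega}|h_kc_j|\Big). \tag{11}$$

Here $\gamma_{pt}=0$ and $\gamma_i=M(|h_kc_j|)$. By Theorem 1, *linear control is optimal for (10) exactly when one of the weights $|h_kc_j|$, $(j,k)\in\Omega$, dominates all the others at every frequency.* The next theorem shows how far below (11) a nonlinear controller can go.

**Theorem 2:** In (10), let $\Omega=\{(1,1),(2,2)\}$ and $c_1(0)=c_2(0)=1$. Put $\Lambda=M(\max\{|c_1|,|c_2|\})$ and

$$f_1=\max\{\Lambda|h_1|,|h_2|\},\qquad f_2=\max\{|h_1|,\Lambda|h_2|\}.$$

Then $\gamma_N\le4\max\{M(f_1),M(f_2)\}$.

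*Proof:* By Lemma 1, choose $H_k\in\mathcal H_\infty$ with $H_k(0)=1$ and $\|f_kH_k\|_\infty=M(f_k)$. Let $x^j=c_j^{-1}y$, and let $j(t)$ minimize $\|P_tx^j\|$. Define

$$\nu_t=x_t^{j(t-1)},\qquad \nu^k_t=\begin{cases}\nu_t&\text{if }j(t)=k,\\0&\text{otherwise},\end{cases}\qquad e=H_1\nu^1+H_2\nu^2.$$

Thus the old leader predicts the sample, and the new leader decides how the prediction error is shaped. Since $c_j(0)=H_k(0)=1$, the difference $e_t-y_t$ depends only on $P_{t-1}y$.

By symmetry, it suffices to consider $y=c_1w$ with $\|w\|=1$. Then $x^1=w$. Whenever $j(t)=2$ we have $\|P_tx^2\|\le1$. Therefore

$$\|\nu^2\|^2\le\sum_{j(t)=2}\big(|x^1_t|^2+|x^2_t|^2\big)\le2 .$$

Choose $S\in\mathcal H_\infty$ with $S(0)=1$ and $\|Sc_j\|_\infty\le\Lambda$ for both $j$. In particular $\Lambda\ge1$. We have

$$x^2=Sc_1w-(Sc_2-1)x^2,$$

where $Sc_2-1$ is strictly causal and has $\mathcal H_2$ norm at most $\Lambda$. If $j(t-1)=2$, it follows that $|x^2_t|\le2\Lambda$, and hence $\|P_tx^2\|^2\le1+4\Lambda^2$. Consequently

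$$\|\nu^1\|^2\le\|\nu\|^2\le2+4\Lambda^2\le6\Lambda^2 .$$

Finally,

$$\|h_1e\|\le\sqrt6\,\Lambda\|h_1H_1\|_\infty+\sqrt2\,\|h_1H_2\|_\infty\le\sqrt6\,M(f_1)+\sqrt2\,M(f_2),$$

and $\sqrt6+\sqrt2<4$. ■

**Example 1:** Let $c_1=h_1=(1+0.9\zeta)^n$ and $c_2=h_2=(1-0.9\zeta)^n$. Then $\Lambda=\lambda^n$, where

$$\log\lambda=\frac2\pi\int_0^{\pi/2}\log|1+0.9\zeta|\,d\theta=\frac2\pi\sum_{l\ge0}\frac{(-1)^l\,0.9^{2l+1}}{(2l+1)^2}.$$

The partial sums with four and five terms give $1.699<\lambda<1.705$. By (11), $\gamma_L=\lambda^{2n}>2.88^n$.

The test function $(1+\zeta/4)^{-n}$ in Lemma 1 gives

$$M(f_1)\le\max\{1.52\lambda,\ 1.9/0.75\}^n<2.6^n,$$

and $M(f_2)=M(f_1)$ by symmetry. Therefore

$$\gamma_L/\gamma_N>1.1^n/4 .$$

In this example the $a_i$ have degree $2n+1$. For a fixed number of objectives, the gap cannot grow faster than exponentially in the degree. The proof uses an analytic partition of unity, a device familiar from the interpolation of Hardy spaces (Kislyakov, 1999).

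**Theorem 3:** If every $a_i$ is a ratio of polynomials of degree at most $n$, where $n\ge1$, then

$$\gamma_L\le3m\,64^{mn}\gamma_0\le3m\,64^{mn}\gamma_N.$$

*Proof:* The outer factor of $a_i$ is a positive constant times at most $2n$ factors $(1-\alpha\zeta)^{\pm1}$ with $|\alpha|<1$. With $N=4n$, its $N$th root $\varphi_i$ thus satisfies $|\arg\varphi_i|\le\pi/4$ on the closed disk. Hence $|\sum_l\varphi_l|$ is at least $\max_l|\varphi_l|$ and at least $\sum_l|\varphi_l|/\sqrt2$. The functions $x_i=\varphi_i/\sum_l\varphi_l$ belong to $\mathcal H_\infty$, and on the circle

$$\sum_i|x_i|\le\sqrt2,\qquad|x_i|^N\le\frac{|a_i|}{\max_l|a_l|}.$$

Expand $1=(\sum_ix_i)^{mN}$. Every product contains some $x_i$ at least $N$ times. Assigning each product to the first such $i$ gives $1=\sum_iA_i$, with $A_i\in\mathcal H_\infty$ and

$$|A_i|\le\binom{mN}{N}2^{mN/2}|x_i|^N\le64^{mn}\frac{|a_i|}{\max_l|a_l|}.$$

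Let $q_i$ attain $\gamma_i$. At each frequency, $q_i$ is within $2\gamma_0/|a_i|$ of the pointwise minimizer. Therefore $|a_lq_i-b_l|\le\gamma_0(1+2|a_l|/|a_i|)$. For $q=\sum_iA_iq_i$,

$$|a_lq-b_l|\le\sum_i|A_i|\,|a_lq_i-b_l|\le3m\,64^{mn}\gamma_0.\qquad\blacksquare$$

When all objectives share an output, two-disk designs determine $\gamma_N$ up to factors that do not depend on the plant.

**Theorem 4:** Let $\Omega$ consist of $m\ge2$ channels with a common output. Let $\gamma_{pair}$ be the largest linear optimal value among its two-objective subproblems. Then

$$\gamma_{pair}/\sqrt2\le\gamma_N\le\sqrt{m-1}\,\gamma_{pair}.$$

*Proof:* The lower bound is in Lemma 3. Write the common factor $r$ as $IO$, with $I$ inner and $O$ a unit. Let $q_{jl}=q_{lj}$ be optimal for the inputs $j\ne l$, and define

$$x^{jl}=Oq_{jl}y,\qquad x_t=\max_j\min_{l\ne j}x^{jl}_t,\qquad u=O^{-1}x.$$

For $m=3$, this selects the median of three linear designs.

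Fix $j$. The symmetry $x^{jl}=x^{lj}$ gives $\min_lx^{jl}_t\le x_t\le\max_lx^{jl}_t$. With $\xi=\bar Ib_jc_j^{-1}y$, it follows that

$$\|ru-b_jc_j^{-1}y\|^2=\|x-\xi\|^2\le\sum_{l\ne j}\|x^{jl}-\xi\|^2\le(m-1)\gamma_{pair}^2\|c_j^{-1}y\|^2.\qquad\blacksquare$$

Let $\Pi(\Omega)$ be the supremum of $\gamma_L/\gamma_N$ over all plants (1), of any order, with pattern $\Omega$ and $\gamma_L>0$. The ratio is well defined by Theorem 3.

**Theorem 5:** If $\Omega=\mathcal J\times\mathcal K$ with $|\mathcal J|\le2$, then $\Pi(\Omega)=\sqrt m$. For every other pattern, $\Pi(\Omega)=\infty$.

*Proof:* We consider three cases.

*Case (1): $\Omega$ is not a product.* After relabeling, it contains $(1,1)$ and $(2,2)$ but not $(1,2)$. Take Example 1 with its controller. Replacing $h_1,c_1$ by $\tau h_1,c_1/\tau$ leaves the two objectives unchanged, and makes the gain from $w_2$ to $z_1$ of order $\tau$. Give all further inputs and outputs a constant weight much smaller than $\tau$. The additional gains are then negligible, and additional objectives cannot decrease $\gamma_L$. Hence $\Pi(\Omega)=\infty$.

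*Case (2): $\Omega$ is a product with $|\mathcal J|\ge3$.* In (10), take $h_1=1$ and

$$c_1=(2+\zeta)^n,\qquad c_2=(2-\zeta)^n,\qquad c_3=(2-\zeta^2)^n.$$

Each $|c_j|$ is the strict maximum on some arc, namely near $\theta=0,\pi,\pi/2$ respectively. By (11), $\gamma_L/\gamma_{pair}$ grows exponentially in $n$ for these three objectives. By Theorem 4, so does $\gamma_L/\gamma_N$. The other channels are made negligible by small weights, as before.

*Case (3): $\Omega$ is a product with $|\mathcal J|\le2$.* Lemma 3 gives $\Pi(\Omega)\le\sqrt m$. We construct problems (10) with $\gamma_L$ close to $\sqrt m$ and $\gamma_N\le1+o(1)$.

For $p\ge2$ and $0<\varepsilon<1$ there are polynomial units $\rho_1,\dots,\rho_p$ with

$$\|\rho_k\|_2=1,\qquad0<\rho_k(0)\le\varepsilon,\qquad M(\max_k|\rho_k|)\ge\sqrt p-\varepsilon. \tag{12}$$

To obtain them, take continuous even functions with values in $[\eta,p]$, equal to $p$ on the band $(k-1)\pi/p\le|\theta|\le k\pi/p$ and to $\eta$ outside its $\eta$-neighborhood. Approximate them uniformly by positive cosine polynomials, take spectral factors and normalize. Since $\rho_k(0)=M(|\rho_k|)$, (12) holds for small $\eta$.

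The controller has two stages, each of which adds a strictly causal term to its input.

*First stage.* If $|\mathcal J|=1$, take $c_1=1$ and $e'=y$. Otherwise take $c_j=\rho_j$ from (12) with $p=2$. The predictors $\pi^j=y-c_j(0)c_j^{-1}y$ are strictly causal. Let $j(t)$ minimize $\|P_{t-1}(y-\pi^j)\|$, and let $L_t$ be the larger of these two norms. Let $\bar\pi_t$ be the median of $0,\pi^1_t,\pi^2_t$. Define

$$\pi_t=\begin{cases}\bar\pi_t&\text{if }|\bar\pi_t-\pi_t^{j(t)}|>L_t/\sqrt\varepsilon,\\ \pi_t^{j(t)}&\text{otherwise},\end{cases}\qquad e'=y-\pi .$$

Suppose that $y=c_1w$ with $\|w\|=1$. Then $\|y-\pi^1\|\le\varepsilon$ and $|y_t|\le1$, so $|\bar\pi_t-\pi^1_t|\le|\pi^1_t|\le1+\varepsilon$. Put $x=\pi-\pi^1$. Since $\pi$ always lies between $\pi^1$ and $\pi^2$, we have $\|P_{t-1}x\|\le2L_t$. At a time with $x_t\ne0$ there are two possibilities.

- If $j(t)=1$, then $\pi_t=\bar\pi_t$. Hence $|x_t|\le1+\varepsilon$ and $L_t\le\sqrt\varepsilon(1+\varepsilon)$.
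- If $j(t)=2$, then $L_t\le\varepsilon$. Hence $|\pi_t-\bar\pi_t|\le\sqrt\varepsilon$ and $|x_t|\le1+\varepsilon+\sqrt\varepsilon$.

In both cases $\|P_tx\|\le1+5\sqrt\varepsilon$, and so $\|x\|\le1+5\sqrt\varepsilon$. The other input is symmetric. Thus

$$\|e'\|\le(1+6\sqrt\varepsilon)\|c_j^{-1}y\|\qquad(j\in\mathcal J). \tag{13}$$

*Second stage.* If $|\mathcal K|=1$, take $h_1=1$ and $e=e'$. Otherwise use (12) with $p=|\mathcal K|$, and put

$$h_k=\rho_k\circ B,\qquad B=\zeta\Big(\frac{\zeta-1/2}{1-\zeta/2}\Big)^N .$$

An inner function vanishing at zero preserves the measure on the circle, so $M(\max_k|h_k|)\ge\sqrt p-\varepsilon$. Also $|h_k|^2=1+g_k+\bar g_k$, where $g_k$ is a fixed polynomial in $B$ without constant term. Let $\mathbf 1_t$ be the unit impulse at time $t$, and define

$$\Phi(x)=\Big(\sum_{k,s}(g_kx)_s^4\Big)^{1/2},\qquad\omega=\Phi(\mathbf 1_0)^{1/2}>0.$$

The second derivative of the phase of $B$ is $N$ times a function that vanishes only at $\zeta=\pm1$. By van der Corput's lemma, the Taylor coefficients of each fixed positive power of $B$ tend uniformly to zero. The $\mathcal H_2$ norms of the $g_k$ do not depend on $N$. Hence $\omega\to0$ as $N\to\infty$.

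We use gradient feedback from a potential, as in potential-based forecasting (Cesa-Bianchi and Lugosi, 2006). Let

$$\Psi(x)=\Big(\sum_k\big(\|h_kx\|^2-\|x\|^2\big)^2+\omega^{-2}\Phi(x)^2\Big)^{1/2}.$$

For $x$ supported before $t$, put $x^\tau=x+\tau\mathbf 1_t$ and $\psi(\tau)=\Psi(x^\tau)$. Strict causality of $g_k$ makes $\|h_kx^\tau\|^2-\|x^\tau\|^2$ affine in $\tau$, with slope $2(g_kx)_t=2(g_kx^\tau)_t$. The Cauchy–Schwarz inequality gives

$$(\psi^2)''\le(8\sqrt p+12)\,\Phi(x^\tau)\le(8\sqrt p+12)\,\omega\psi .$$

If $\psi$ has no zero, it follows that $\psi''\le2\delta$, where $\delta=(2\sqrt p+3)\omega$. If $\psi(\tau_0)=0$, then $\psi(\tau)=\omega(\tau-\tau_0)^2$, and the same bound holds. Take $N$ so large that $\delta<1$.

For finitely supported $y$, the signal $e'$ vanishes before some time. Starting from rest, set $e_t=e'_t-\psi'(0)/2$, where $\psi$ is formed with $x=P_{t-1}e$. Then

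$$(e'_t)^2\ge e_t^2+e_t\psi'(0)\ge(1-\delta)e_t^2+\Psi(P_te)-\Psi(P_{t-1}e).$$

Summation gives

$$\|e'\|^2\ge(1-\delta)\|P_te\|^2+\Psi(P_te)\ge(1-\delta)\|h_kP_te\|^2 .$$

Let $t\to\infty$. By (13) and Lemma 4, $\gamma_N\le(1+6\sqrt\varepsilon)/\sqrt{1-\delta}$, with $\delta=0$ if $|\mathcal K|=1$. By (11), $\gamma_L\ge(\sqrt{|\mathcal J|}-\varepsilon)(\sqrt{|\mathcal K|}-\varepsilon)$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\Pi(\Omega)\ge\sqrt m$. ■

## 5. CONCLUDING REMARKS

For the plants considered, the linear multi-disk optimum is a limit on all causal feedback only when one objective or one frequency accounts for it. Otherwise part of the apparent trade-off comes from the restriction to linear controllers, and two objectives suffice to make the loss arbitrarily large.

The results are proved in discrete time, for one control and one measurement. The bilinear transformation does not carry nonlinear controllers to continuous time, so that case needs a separate treatment. The controllers may be discontinuous. When several inputs act together they have finite gain, but the stated bounds concern one input at a time. The controllers of Section 4 are explicit, whereas Theorem 1 uses compactness and gives no estimate of the improvement. An exact formula for $\gamma_N$ is not obtained.
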